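\documentclass{amsart}
\usepackage{amssymb, amsmath}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmmain}{Theorem~\ref{thm:main}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\Met}{\operatorname{Met}}
\newcommand{\Lines}{\operatorname{Lines}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\one}{\bm{1}}
\newcommand{\w}{\bm{w}}

\title{Why is magnitude continuous along generic lines?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Katsumasa, Roff and Yoshinaga proved that magnitude is continuous along a generic line approaching a finite metric space with invertible similarity matrix. We give a short proof of their theorem. Multiplying the equation for a weighting by one explicit matrix removes its degeneracy at the end of the line, and the result then follows from the continuity of matrix inversion. The argument needs no invertibility hypothesis: it applies to every finite metric space that has magnitude.
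\end{abstract}

\maketitle

\section{Introduction}

The magnitude of a finite metric space \(X\), as defined by Leinster \cite{Leinster}, is obtained by solving a system of linear equations. The \emph{similarity matrix} of \(X\) has entries \(Z_X(x,x') = e^{-d_X(x,x')}\), and a \emph{weighting} on \(X\) is a solution \(\w \in \mathbb{R}^X\) of
\[
Z_X \w = \one,
\]
where \(\one\) denotes a vector of ones. When there is a solution, the \emph{magnitude} of \(X\) is \(|X| = \one^\top \w\). Any other weighting \(\w'\) gives the same number, since \(\one^\top \w' = \w^\top Z_X \w' = \w^\top \one\).

The solution of an invertible linear system varies continuously with its coefficients. When points of a metric space collide, however, rows of the similarity matrix become equal, and magnitude can jump. Katsumasa, Roff and Yoshinaga showed that it is in fact discontinuous everywhere for the Gromov--Hausdorff topology \cite[Thm.~2.5]{KRY}. Their main theorem says that jumps are nevertheless exceptional: if \(Z_X\) is invertible, then magnitude tends to \(|X|\) along a dense open set of lines to \(X\) \cite[Thm.~4.1]{KRY}. The case in which \(X\) is a point is due to Roff and Yoshinaga \cite[Thm.~2.3]{RY}. Both proofs write magnitude as a quotient by Cramer's rule, expand the numerator and denominator in power series, and match the leading coefficients, which are sums of determinants.

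The closest later work is by Yoshinaga \cite{Yoshinaga}, who proves that magnitude, and the total weight of each collapsing cluster, are approximately continuous in the sense of measure theory. That is a different statement, but its proof can be adapted to lines, and is much shorter than the one in \cite{KRY}. Yoshinaga identifies the essential fact, which we also use: \(\one\) lies in the image of the limiting singular matrix and is orthogonal to its kernel. He then chooses bases adapted to the kernel and image, compares the lowest-degree parts of a numerator and a denominator, and establishes non-degeneracy by a further expansion of a determinant \cite[\S 3]{Yoshinaga}. A splitting into kernel and image is also used, with Schur complements, in Saigo's study of large-scale limits \cite[\S 6]{Saigo}.

\subsection*{Summary of results}

After recalling the space of lines in Section~\ref{sec:lines}, we prove the following in Section~\ref{sec:proof}.

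\begin{thmmain}
Let \(X\) be a finite metric space that admits a weighting. Then there is a dense open set of lines \((Y_{f,t})\) to \(X\) along which \(|Y_{f,t}|\) is defined for all small \(t>0\) and tends to \(|X|\) as \(t \to 0\).
\end{thmmain}

This contains \cite[Thm.~4.1]{KRY}, and extends it to every \(X\) for which the conclusion makes sense.

The proof rests on one identity. Let \(Z_t\) be the similarity matrix at time \(t\), and let \(Q\) be the orthogonal projection onto the kernel of its limit \(Z_0\). Then
\[
(I + t^{-1}Q)\,Z_t \;=\; Z_t + Q\,\frac{Z_t - Z_0}{t}.
\]
The factor \(I + t^{-1}Q\) fixes \(\one\), so we may use this matrix instead of \(Z_t\) to compute the weighting. Unlike \(Z_t\), it generically has an invertible limit. Indeed, along one particular line the limit is \(Z_0+Q\), which is \(Z_0\) with its zero eigenvalues replaced by ones. There is thus no indeterminate quotient to analyse. We need no power series, adjugates or block matrices, and no determinant has to be expanded or evaluated.

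Two further debts should be recorded. Rescaling the degenerate equations of a perturbed linear system is a standard device in perturbation theory; see \cite{AHH} for the general problem of inverting a matrix function near a singular point. And the passage from convergence of weightings to convergence of magnitude appears, when \(X\) is a point, in work of Roff and Willerton, who also prove that weightings generically converge in that case \cite[Thm.~3.1 and Cor.~3.8]{RW}. No result from any of these papers is assumed in the proof.

\subsection*{Open questions}

We treat only lines, so the question about general sequences posed in \cite[Question~1.1]{KRY} is not addressed here. Even for lines, the condition \(F(d) \neq 0\) of Proposition~\ref{prop:limit} is sufficient but not necessary: it fails for the line from the four-cycle to a point, along which magnitude still tends to \(1\) \cite[Rmk.~2.4]{RY}.

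\begin{question}
Is there a geometric description of the lines with \(F(d)=0\) along which magnitude tends to \(|X|\)?
\end{question}

\section{The space of lines}
\label{sec:lines}

This section recalls the definitions of \cite[\S 3]{KRY}. Fix a finite metric space \(X\). For a finite set \(Y\), write \(\Met(Y)\) for the set of metrics on \(Y\). It is a convex subset of \(\mathbb{R}^{Y \times Y}\), and we give it the Euclidean topology.

\begin{definition}
Let \(f \colon Y \to X\) be a surjection, and define a pseudometric on \(Y\) by \(\rho(y,y') = d_X(f(y),f(y'))\). Each \(d \in \Met(Y)\) determines a \emph{line to \(X\)}, namely the family of metric spaces
\[
Y_{f,t} = \bigl(Y,\ (1-t)\rho + td\bigr) \qquad (0 < t \leq 1).
\]
\end{definition}

Up to relabelling \(Y\), a surjection onto \(X\) is determined by the sizes of its fibres. So, for each tuple \(\mathbf{r} = (r_x)_{x \in X}\) of positive integers, fix one surjection \(f_{\mathbf{r}} \colon Y_{\mathbf{r}} \to X\) with fibres of those sizes. A \emph{relabelling} is a bijection \(h \colon Y_{\mathbf{r}} \to Y_{\mathbf{r}'}\) such that \(f_{\mathbf{r}'} \circ h = k \circ f_{\mathbf{r}}\) for some isometry \(k\) of \(X\). Transporting metrics along \(h\) gives a homeomorphism \(\Met(Y_{\mathbf{r}}) \to \Met(Y_{\mathbf{r}'})\), and corresponding lines are isometric at every time \(t\).

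\begin{definition}
The \emph{space of lines} \(\Lines(X)\) is the quotient of \(\bigsqcup_{\mathbf{r}} \Met(Y_{\mathbf{r}})\) by relabellings, with the quotient topology.
\end{definition}

In \cite[Prop.~3.6]{KRY} the same quotient is formed in two stages, first by permutations within fibres and then by isometries of \(X\). The quotient map is open, because the saturation of an open set is the union of its images under relabellings.

\section{Weightings converge along generic lines}
\label{sec:proof}

\begin{theorem}
\label{thm:main}
Let \(X\) be a finite metric space that admits a weighting. Then there is a dense open set of lines \((Y_{f,t})\) to \(X\) along which \(|Y_{f,t}|\) is defined for all small \(t>0\) and tends to \(|X|\) as \(t \to 0\).
\end{theorem}

As in \cite{KRY}, the dense open set is defined by the non-vanishing of a polynomial. We first deduce the theorem from two properties of that polynomial, and then define it and prove them.

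\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a surjection \(f \colon Y \to X\). By Proposition~\ref{prop:limit}, there is a polynomial function \(F\) on \(\Met(Y)\) such that the conclusion holds whenever \(F(d) \neq 0\). By Proposition~\ref{prop:witness}, \(F(d^*) \neq 0\) for some metric \(d^*\). For any \(d \in \Met(Y)\), the polynomial \(s \mapsto F((1-s)d + sd^*)\) therefore has only finitely many roots, so the open set \(\{F \neq 0\}\) is dense in \(\Met(Y)\). Take the union of these sets over the surjections \(f_{\mathbf{r}}\). Its image in \(\Lines(X)\) is dense and open, since the quotient map is a continuous open surjection.
\end{proof}

From now on, \(X\) admits a weighting and \(f \colon Y \to X\) is fixed. For \(d \in \Met(Y)\) and \(0 \leq t \leq 1\), define a \(Y \times Y\) matrix by
\[
Z_t(y,y') = e^{-(1-t)\rho(y,y') - t d(y,y')}.
\]
For \(t>0\) this is the similarity matrix of \(Y_{f,t}\). The matrix \(Z_0\) does not depend on \(d\), and the derivative of \(Z_t\) at \(t=0\) is
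\begin{equation}
\label{eq:derivative}
\dot Z(y,y') = \bigl(\rho(y,y') - d(y,y')\bigr)\, Z_0(y,y').
\end{equation}

Let \(f_* \colon \mathbb{R}^Y \to \mathbb{R}^X\) be the surjective linear map that sums a vector over each fibre of \(f\). Then \((Z_0\w)(y) = (Z_X f_*\w)(f(y))\), so
\begin{equation}
\label{eq:push}
Z_0 \w = \one \quad\iff\quad f_*\w \text{ is a weighting on } X.
\end{equation}
In particular, \(\one \in \im Z_0\). Let \(Q\) be the orthogonal projection of \(\mathbb{R}^Y\) onto \(\ker Z_0\). Since \(Z_0\) is symmetric, its image is orthogonal to its kernel, and hence
\begin{equation}
\label{eq:Q}
QZ_0 = 0 \qquad\text{and}\qquad Q\one = 0.
\end{equation}
Finally, put
\[
F(d) = \det\bigl(Z_0 + Q\dot Z\bigr).
\]
By \eqref{eq:derivative}, this is a polynomial in the distances \(d(y,y')\).

\begin{proposition}
\label{prop:limit}
If \(F(d) \neq 0\), then \(Y_{f,t}\) has a unique weighting \(\w_t\) for all small \(t>0\). As \(t \to 0\), these weightings converge and \(|Y_{f,t}| \to |X|\).
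\end{proposition}

\begin{proof}
For \(t>0\), let \(M_t = (I + t^{-1}Q)Z_t\). Since \(QZ_0=0\), we have
\[
M_t = Z_t + Q\,\frac{Z_t - Z_0}{t} \;\longrightarrow\; M_0 := Z_0 + Q\dot Z \qquad\text{as } t \to 0.
\]
By hypothesis \(M_0\) is invertible. So, for small \(t>0\), the matrix \(M_t\) is invertible, and therefore so is its factor \(Z_t\). Since \(Q\one=0\), the weighting \(\w_t = Z_t^{-1}\one\) satisfies \(M_t\w_t = (I + t^{-1}Q)\one = \one\). Thus
\[
\w_t = M_t^{-1}\one \;\longrightarrow\; \w_0 := M_0^{-1}\one.
\]
Letting \(t \to 0\) in \(Z_t\w_t = \one\) gives \(Z_0\w_0 = \one\). By \eqref{eq:push}, \(f_*\w_0\) is a weighting on \(X\), and so
\[
|Y_{f,t}| = \one^\top\w_t \;\longrightarrow\; \one^\top\w_0 = \one^\top f_*\w_0 = |X|. \qedhere
\]
\end{proof}

To see that \(F\) is not identically zero, we add \(1\) to \(\rho\) on every pair of distinct points. This is a variant of the test case in \cite[Prop.~4.7]{KRY}, where \(1\) is added only within fibres.

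\begin{proposition}
\label{prop:witness}
Let \(d^* \in \Met(Y)\) be the sum of \(\rho\) and the discrete metric. Then \(F(d^*) \neq 0\).
\end{proposition}

\begin{proof}
The diagonal entries of \(Z_0\) are \(1\), so for \(d = d^*\) formula \eqref{eq:derivative} reads \(\dot Z = I - Z_0\). Hence \(Z_0 + Q\dot Z = Z_0 + Q\), by \eqref{eq:Q}. This matrix acts as the identity on \(\ker Z_0\), and agrees with the symmetric matrix \(Z_0\) on each of its other eigenspaces. It is therefore invertible.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. We end by comparing its conclusion with the original one, and with two examples.

\begin{remark}
When \(Z_X\) is invertible, our dense open set is exactly the one found in \cite{KRY}. In that case \(\ker Z_0 = \ker f_*\) has dimension \(c = \#Y - \#X\), so \(\det M_t = (1+t^{-1})^c \det Z_t\) and \(F(d) = \lim_{t \to 0} t^{-c}\det Z_t\). The proof of \cite[Prop.~4.6]{KRY} identifies this coefficient as \((-1)^c \det Z_X\) times the polynomial called \(F_{X,\mathbf{r}}\) there.
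\end{remark}

\begin{example}
Let \(X\) be the complete bipartite graph \(K_{3,3}\), with edges of length \(\log 2\) and the shortest path metric. Every row of \(Z_X\) sums to \(1 + \frac32 + \frac24 = 3\), so \(\frac13\one\) is a weighting and \(|X|=2\). As \(1 - \frac32 + \frac24 = 0\), the vector equal to \(1\) on one part and \(-1\) on the other lies in \(\ker Z_X\). Thus Theorem~\ref{thm:main} applies to \(X\), although \cite[Thm.~4.1]{KRY} does not.
\end{example}

\begin{example}
If \(X\) is a point, then \(M_0 = \one\one^\top - QD\), where \(D\) is the matrix of \(d\) and \(Q\) projects onto the vectors with sum zero. So \(F(d)=0\) precisely when \(D\) sends some non-zero vector with sum zero to a multiple of \(\one\). Willerton's space \cite[Ex.~2.2.8]{Leinster}, whose magnitude tends to \(6/5\) as it shrinks, consists of two equilateral triples with sides \(1\) and \(2\), all distances between the triples being \(1\). For this space, \(D\) sends \((1,1,1,-1,-1,-1)^\top\) to \(-\one\), so \(F(d)=0\), as Proposition~\ref{prop:limit} requires.
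\end{example}

\end{document}
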